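\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Lagrange multiplier approach at turning points]{Existence and convergence of the\\ Lagrange multiplier approach for gradient flows\\ across turning points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Lagrange multiplier approach of Cheng, Liu, and Shen integrates a gradient flow by solving one scalar nonlinear equation per step.
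The known existence theorems require that the nonlinear part of the energy has a nonzero time derivative.
We determine what the unmodified schemes do at a turning point, that is, a time $\tau$ at which this derivative vanishes.
For the first-order scheme, the sign of one curvature decides between passage for all small step sizes and a barrier that no step size control can overcome.
For the second-order scheme with step size $h$, the outcome at a simple turning point is decided by a scalar recurrence with two parameters and by the fractional part of $\tau/h$.
The scheme may therefore succeed for all small $h$, for none, or for a proportion that we identify.
All three cases occur for the Allen--Cahn equation.
When the scheme of order $p$ passes a simple turning point, its error generically rises to $h^p\log(1/h)$ and then returns to $O(h^p)$.
\end{abstract}

\maketitle

\section{Introduction}
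\label{sec:intro}

We study dissipative time discretizations of the gradient flow
\begin{equation}\label{eq:GF}
 \dot x=-D\nabla V(x),\qquad x(0)=x_0,\qquad V(x)=\tfrac12\ip{x}{Qx}+E(x),
\end{equation}
where $Q\in\RR^{n\times n}$ is symmetric and $D\in\RR^{n\times n}$ is positive definite and possibly nonsymmetric.

The Lagrange multiplier approach of Cheng, Liu, and Shen~\cite{CLS} treats $\nabla E$ explicitly and multiplies it by a scalar $\eta_k\approx1$, chosen so that $V$ decreases.
The method is cheap, but it can proceed only while the equation for $\eta_k$ has a real root.

Onuma and Sato~\cite{OS} proved that one step of the first-order scheme exists if $\ip{\nabla E(x_k)}{D\nabla V(x_k)}\ne0$ and the step size $h$ is below a threshold depending on $x_k$.
They also found a second root and recommended the root closest to~$1$.
Along the exact solution, their quantity is $-\frac{\rd}{\rd t}E(x(t))$.
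Cheng, Shen, and Wang~\cite{CSW} proved solvability and optimal error estimates for a variant of the second-order scheme for the Cahn--Hilliard equation, assuming that this derivative is at least $4h^{1/4}$ in modulus.
They also reported a computation that fails with $h=10^{-7}$, and proposed switching off the multiplier when the derivative is small.
Other modifications relax the scalar equation~\cite{JZ,LL,ZQW}.

However, the flow dissipates only $V$, and $E(x(t))$ need not be monotone.
We call a zero of its derivative a \emph{turning point}.
A simple turning point persists under perturbation of the initial value.
This leads to the question of this paper: \emph{when does the unmodified scheme get past a turning point, and what does it compute afterwards?}

The answer depends on the order of the scheme.
The first-order scheme passes if $\ip{\dot x}{\nabla^2E(x)\dot x}<0$ at the turning point.
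If this quantity is positive at an extremum of $E(x(t))$, no choice of small step sizes and roots follows the solution past it (Section~\ref{ex:first}).
For the second-order scheme, the critical region around a simple turning point $\tau$ contains a bounded number of steps.
The outcome depends on the position of $\tau$ relative to the grid, and we determine it for all but countably many positions (Section~\ref{ex:second}).
We also find the leading error term of both schemes, and show that following the root continuously leads to a different differential equation (Section~\ref{sec:cr}).

Thus, the nonvanishing condition of \cite{CSW,OS} is not necessary for existence and convergence, but smallness of $h$ cannot replace it.
In particular, the Allen--Cahn and Cahn--Hilliard equations have open sets of smooth initial values for which the second-order scheme breaks down for \emph{every} sufficiently small $h$.

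The two roots found in \cite{OS} cross at a turning point, and our analysis rescales a neighborhood of this crossing.
Such rescalings are familiar from fast--slow systems near transcritical singularities~\cite{EK,KS}.
To our knowledge, they have not been applied to the Lagrange multiplier approach.

Section~\ref{sec:pre} fixes the schemes and the assumptions.
Sections~\ref{sec:ex} and~\ref{sec:cr} treat existence and convergence rates, respectively.
Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} lists the remaining cases.
Appendix~\ref{app} extends the results to the two partial differential equations above.

\section{Preliminaries}
\label{sec:pre}

\subsection{Lagrange multiplier approach}

We write $g=\nabla E$, $H=\nabla^2E$, $v=-D\nabla V$, and $t_k=kh$.
The scheme is
\begin{subequations}\label{eq:LM}
\begin{align}
 \frac{x_{k+1}-x_k}{h}&=-D\Bigl(Q\frac{x_{k+1}+x_k}{2}+\eta_k g(y_k)\Bigr),\label{eq:LM1}\\
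 E(x_{k+1})-E(x_k)&=\eta_k\ip{g(y_k)}{x_{k+1}-x_k}.\label{eq:LM2}
\end{align}
\end{subequations}
The \emph{first-order scheme} ($p=1$), analyzed in \cite{OS}, uses $y_k=x_k$.
The \emph{second-order scheme} ($p=2$) of \cite{CLS} uses $y_k=(3x_k-x_{k-1})/2$ for $k\ge1$, with a starting value $x_1=x(h)+O(h^2)$.

Unless stated otherwise, $\eta_k$ is a real root closest to $1$, with ties broken arbitrarily.
The scheme \emph{reaches $T$} if $x_k$ is defined for all $t_k\le T$.
It \emph{breaks down at $t_k$} if $x_k$ is defined but \eqref{eq:LM} has no real solution $\eta_k$.

Put $u_k=\eta_k-1$ and $w_k=(x_{k+1}-x_k)/h$, with $u_0=0$ if $p=2$.
Then $y_k=x_k+\frac h2q_k$, where $q_k=0$ for $p=1$ and $q_k=w_{k-1}$ for $p=2$.
Dropping the index, we can write \eqref{eq:LM1} as
\begin{equation}\label{eq:w}
 w=v(y)-uDg(y)-\tfrac h2DQ(w-q).
\end{equation}
Its solution is $w(u)=q+R\,(v(y)-q-uDg(y))$, where $R=(I+\frac h2DQ)^{-1}$.
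After division by $h$, \eqref{eq:LM2} becomes $\cF(u)=0$, where $w=w(u)$ and
\begin{equation}\label{eq:F}
 \cF(u)=\int_0^1\bigl\langle g\bigl(y+h(\vartheta w-\tfrac12q)\bigr)-g(y),\,w\bigr\rangle\,\rd\vartheta-u\ip{g(y)}{w}.
\end{equation}

\subsection{Turning points}

We use the following functions of $x$:
\begin{gather*}
 s=-\ip{g}{v},\qquad a=\ip{g}{Dg},\qquad b=\ip{v}{HDg},\\
 c_1=\tfrac12\ip{v}{Hv},\qquad c_2=\tfrac12\ip{v}{Hv'v}+\tfrac1{24}E'''[v,v,v].
\end{gather*}
Here, $v'$ is the Jacobian of $v$, so that $v'v=\ddot x$ along the flow.
We abbreviate $s(x(t))$ to $s(t)$, and similarly for the other functions.
Since $s(t)=-\frac{\rd}{\rd t}E(x(t))$, the turning points are the zeros of $s(t)$.
Their multiplicities are understood in this sense.

We assume the following throughout.
\begin{itemize}
\item[(A1)] $E$ is smooth, and $H\succeq-L_EI$ for some $L_E\ge0$.
\item[(A2)] The solution of \eqref{eq:GF} exists on $[0,T]$, and $a(t)>0$ there.
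\item[(A3)] $s(0)s(T)\ne0$, and every turning point has finite multiplicity.
\end{itemize}
Assumption (A1) covers the double-well potential, and (A2) says that $\nabla E$ does not vanish on the trajectory.
By (A3), there are finitely many turning points $\tau_1,\dots,\tau_\ell\in(0,T)$.
We put
\[
 \eps=h^{p/2}.
\]
The letter $K$ denotes positive constants independent of $h$ and $k$.
All $O(\cdot)$ and $o(\cdot)$ terms are uniform in $k$.

\section{Existence theorems}
\label{sec:ex}

In this section, we first replace the scalar equation by a quadratic one and estimate its coefficients along the numerical solution.
We then examine its discriminant for each scheme.

\subsection{Reduction to a quadratic equation}

\begin{lemma}\label{lem:quad}
Let $y$ and $q$ range over bounded sets, with $a(y)$ bounded away from zero.
For sufficiently small $h$, there are numbers $A,B,C$ such that $\cF$ and $Au^2+Bu+C$ have the same real zeros.
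With all functions evaluated at $y$ and $r=v(y)-q$, they satisfy $A=a+O(h)$ and
\begin{equation}\label{eq:BC2}
\begin{aligned}
 B&=s-\tfrac h2b+O\bigl(h(h+\norm r)\bigr),\\
 C&=\tfrac h2\ip{v}{Hr}+\tfrac{h^2}{24}E'''[v,v,v]+O\bigl(h^2(h+\norm r)\bigr).
\end{aligned}
\end{equation}
In particular, for $q=0$,
\begin{equation}\label{eq:BC1}
 B=s+O(h),\qquad C=hc_1+O(h^2).
\end{equation}
\end{lemma}

\begin{proof}
We have $w(u)=v-uDg+O(h(1+|u|))$.
With $x=y-\frac h2q$, (A1) gives, for all real $u$,
\[
 \cF(u)\ge\ip{g(x)-g(y)}{w}-\tfrac{L_Eh}{2}\norm w^2-u\ip{g(y)}{w}\ge au^2+su-Kh(1+u^2).
\]
Hence, there is a constant $M>1+|s|/a$ such that $\cF(u)>0$ for $|u|\ge M$.
By \eqref{eq:F}, $\cF(u)-au^2-su=O(h)$ in $C^3([-M,M])$.
Thus, $\cF$ is strictly convex on $[-M,M]$, and it has either no zero or two zeros counted with multiplicity.

In the first case, take $A=\frac12\max_{[-M,M]}\cF''$, $B=\cF'(0)$, and $C=\cF(0)$.
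This quadratic dominates $\cF$ on $[-M,M]$, which contains its vertex, so it has no real zero.

In the second case, write $\cF(u)=\alpha(u)(u-u_-)(u-u_+)$.
The function $\alpha$ is a second divided difference of $\cF$, so $\alpha=a+O(h)$ and $\alpha'=O(h)$.
Take $Au^2+Bu+C=\alpha(0)(u-u_-)(u-u_+)$.
Then $C=\cF(0)=O(h)$ and $\cF'(0)=B+\alpha'(0)C/A=B+O(h^2)$.

It remains to expand $\cF(0)$ and $\cF'(0)$.
In $C^1([-M,M])$, we have
\[
 \cF(u)=-u\ip gw+\frac h2\ip{w}{H(w-q)}
 +\frac{h^2}{2}\int_0^1E'''[w,\vartheta w-\tfrac q2,\vartheta w-\tfrac q2]\,\rd\vartheta+O(h^3).
\]
Substituting $q=v-r$, $w(0)=v+O(h\norm r)$, and $w'=-Dg+O(h)$, and using $\int_0^1(\vartheta-\frac12)^2\rd\vartheta=\frac1{12}$, we obtain \eqref{eq:BC2}.
\end{proof}

We denote the coefficients at step $k$ by $A_k,B_k,C_k$.
The formulas for the sum and product of the roots show that a real root of least modulus satisfies
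\begin{equation}\label{eq:small}
 A_ku_k^2\le|C_k|,\qquad |B_ku_k|\le2|C_k|.
\end{equation}

Next, we regard the computed multipliers as given.
For a sequence $\tilde x_j$ with $\tilde x_0=x_0$ and predictors $\tilde y_j$, define the \emph{defect}
\[
 \delta_j=\frac{\tilde x_{j+1}-\tilde x_j}{h}+D\Bigl(Q\frac{\tilde x_{j+1}+\tilde x_j}{2}+(1+u_j)g(\tilde y_j)\Bigr),\qquad j\ge p-1.
\]

\begin{lemma}\label{lem:stab}
Let $t_{k+1}\le T$.
Suppose that, for $j\le k$, $|u_j|\le1$ and $x_j,\tilde x_j$ lie in a fixed bounded set.
Then, for sufficiently small $h$,
\[
 \max_{j\le k+1}\norm{x_j-\tilde x_j}\le K\Bigl(\norm{x_{p-1}-\tilde x_{p-1}}+h\sum_{j=p-1}^k\norm{\delta_j}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $M_j=\max_{i\le j}\norm{x_i-\tilde x_i}$.
Subtracting the definition of $\delta_j$ from \eqref{eq:LM1} gives $M_{j+1}\le(1+Kh)M_j+2h\norm{\delta_j}$.
Iterating this inequality proves the lemma.
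\end{proof}

By Taylor's theorem, if $|u_j|\le1$, the exact solution $\tilde x_j=x(t_j)$ has the defect
\begin{equation}\label{eq:defect}
 \delta_j=u_jDg(t_j)+O(h|u_j|+h^p).
\end{equation}
The following estimates hold up to and including a step at which the scheme breaks down.

\begin{lemma}\label{lem:apriori}
Let $h$ be sufficiently small, $k\ge p-1$, and $t_k\le T$.
If $x_k$ is defined, then
\begin{gather}
 \norm{x_k-x(t_k)}\le Kh^p\int_0^T\frac{\rd t}{|s(t)|+\eps},\label{eq:err}\\
 A_k=a(t_k)+O(\eps),\qquad B_k=s(t_k)+O(\eps),\qquad C_k=O(\eps^2).\label{eq:rough}
\end{gather}
If $u_k$ is also defined, then
\begin{equation}\label{eq:u}
 |u_k|\le\frac{K\eps^2}{|s(t_k)|+\eps}.
\end{equation}
Moreover, for $p=2$ and $k\ge2$, whenever $x_k$ is defined,
\begin{equation}\label{eq:fine}
 B_k=s(y_k)-\tfrac h2b(t_k)+O(h^2),\qquad C_k=h^2c_2(t_k)+\tfrac h2b(t_k)u_{k-1}+O(h^3).
\end{equation}
\end{lemma}

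\begin{proof}
Suppose inductively that $\norm{x_j-x(t_j)}\le\sqrt\eps$ for $j\le k$ and $|u_j|\le1$ for $j<k$.
Then $a(y_j)$ is bounded away from zero for $j\le k$.
By \eqref{eq:LM1} and the starting condition, $w_j$ is bounded for $j<k$.
Thus, Lemma~\ref{lem:quad} applies up to step $k$ with uniform constants.

For $p=1$, \eqref{eq:BC1} and \eqref{eq:small} give $u_j=O(\eps)$.
For $p=2$, put $r_j=v(y_j)-w_{j-1}$.
Then $r_1=O(h)$, and for $j\ge2$, \eqref{eq:w} gives
\begin{equation}\label{eq:r}
\begin{aligned}
 r_j&=v(y_j)-v(y_{j-1})+u_{j-1}Dg(y_{j-1})+\tfrac h2DQ(w_{j-1}-w_{j-2}),\\
 y_j-y_{j-1}&=hw_{j-1}+\tfrac h2(w_{j-1}-w_{j-2}).
\end{aligned}
\end{equation}
Hence, $r_j=O(h+|u_{j-1}|)$.
By \eqref{eq:BC2} and \eqref{eq:small}, $u_j^2\le K_0h(h+|u_{j-1}|)$ for a constant $K_0$.
Since $u_0=0$, it follows that $|u_j|\le(K_0+1)h$.

In both cases, $u_j=O(\eps)$ for all $j\le k$ for which it is defined.
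Lemma~\ref{lem:stab} and \eqref{eq:defect} then bound the error at the next step by $O(\eps)$, which closes the induction.
These bounds and Lemma~\ref{lem:quad} give \eqref{eq:rough}.
By \eqref{eq:small}, $|u_k|\le K\eps^2/(|B_k|+\eps)$, which implies \eqref{eq:u}.
Applying Lemma~\ref{lem:stab} again yields \eqref{eq:err}; the sum is comparable to the integral because $s(t)$ is Lipschitz and $h\le\eps$.

Finally, for $p=2$, we have $w_{k-1}-w_{k-2}=R\,(r_{k-1}-u_{k-1}Dg(y_{k-1}))=O(h)$.
Therefore, \eqref{eq:r} improves to $r_k=h\ddot x(t_k)+u_{k-1}Dg(t_k)+O(h^2)$.
Substitution into \eqref{eq:BC2} gives \eqref{eq:fine}.
\end{proof}

The right-hand side of \eqref{eq:err} is $O(h^p\log(1/h))$ if all turning points are simple.
It is $O(\eps^{1+1/m})$ if their largest multiplicity is $m\ge2$.
In either case, it is $o(\eps)$.

\subsection{Existence results for the first-order scheme}
\label{ex:first}

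\begin{theorem}\label{thm:first}
For all sufficiently small $h$, the first-order scheme has the following properties.
\begin{enumerate}
\item If $c_1(\tau_i)<0$ for every $i$, it reaches $T$.
\item If $c_1(\tau)>0$ at a turning point $\tau$, it breaks down no later than $\tau$.
If, in addition, $\tau$ is simple and $c_1<0$ at all earlier turning points, the breakdown time is
\[
 \tau-\frac{2\sqrt{a(\tau)c_1(\tau)}}{|\dot s(\tau)|}\sqrt h+o(\sqrt h).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:BC1} and \eqref{eq:err},
\[
 B_k^2-4A_kC_k=\bigl(s(t_k)+o(\sqrt h)\bigr)^2-4h\,a(t_k)c_1(t_k)+o(h).
\]
This is positive outside fixed neighborhoods of the turning points, and also near each turning point with $c_1<0$.
This proves (1).
If $c_1(\tau)>0$ and the scheme arrives at $k=\lfloor\tau/h\rfloor$, the discriminant there is negative.
For a simple turning point, inserting $s(t)=\dot s(\tau)(t-\tau)+O((t-\tau)^2)$ locates its first negative value as stated.
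\end{proof}

The failure in (2) cannot be avoided by reducing the step size adaptively or by using the other root.

\begin{theorem}\label{thm:barrier}
Suppose that $s(t)$ changes sign at $\tau$ and $c_1(\tau)>0$.
For every $\rho>0$, there is $\delta>0$ with the following property.
Let $x_0,\dots,x_N$ solve the first-order scheme with arbitrary real roots and arbitrary step sizes $h_k\in(0,\delta]$, and put $t_k=h_0+\dots+h_{k-1}$.
If $t_N\le T$ and $\norm{x_k-x(t_k)}\le\delta$ for all $k\le N$, then $t_N<\tau+\rho$.
\end{theorem}

\begin{proof}
Let $U$ be a small open ball around $x(\tau)$ on which $a$ and $c_1$ have positive lower bounds.
If $x_k\in U$ and step $k$ exists, then $B_k^2\ge4A_kC_k$.
For small $\delta$, \eqref{eq:BC1} therefore implies
\[
 h_k\le Ks(x_k)^2.
\]
Both roots are bounded, so $|s(x_{k+1})-s(x_k)|\le K'h_k\le KK's(x_k)^2$.
Shrink $U$ so that $KK'|s|<1$ on it.
Then $s(x_{k+1})$ and $s(x_k)$ have the same nonzero sign whenever $x_k\in U$.

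We may take $\rho$ so small that $[\tau-2\rho,\tau+2\rho]$ lies in $(0,T)$, contains no other turning point, and is mapped into $U$ by $x(\cdot)$.
Suppose that $t_N\ge\tau+\rho$.
For small $\delta$, there are grid points in both $[\tau-2\rho,\tau-\rho]$ and $[\tau+\rho,\tau+2\rho]$.
The values $s(x_k)$ at these points have opposite signs, while all intermediate iterates lie in $U$.
This is a contradiction.
\end{proof}

\begin{remark}
The iterates approaching this barrier satisfy $s(x_k)\ne0$, in agreement with the one-step theorem of \cite{OS}.
The change of splitting proposed there for the case $s(x_k)=0$ is never triggered, so it does not remove the barrier.
\end{remark}

\subsection{Existence results for the second-order scheme}
\label{ex:second}

By \eqref{eq:fine}, the equation for $u_k$ now involves $u_{k-1}$.
We first study the recurrence that arises from it in the limit $h\to0$:
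\begin{equation}\label{eq:model}
 z(\xi)^2+\xi z(\xi)+\gamma+\beta z(\xi-1)=0,
\end{equation}
where $\beta,\gamma\in\RR$ are parameters.

An \emph{orbit of phase} $\theta\in\RR/\ZZ$ is a bounded real solution of \eqref{eq:model}, defined on $\theta+\ZZ$ or on its intersection with a left half-line, in which each $z(\xi)$ is a root of least modulus.
The orbit is \emph{complete} if it is defined on all of $\theta+\ZZ$.
Whenever $z(\xi-1)$ is defined, put
\[
 \Delta(\xi)=\xi^2-4\gamma-4\beta z(\xi-1).
\]
The sets of \emph{passing} and \emph{blocking} phases are
\begin{align*}
 \cP(\beta,\gamma)&=\{\theta:\text{every orbit of phase $\theta$ has $\Delta>0$ wherever $\Delta$ is defined}\},\\
 \cB(\beta,\gamma)&=\{\theta:\text{there is no complete orbit of phase $\theta$}\}.
\end{align*}
We write $|\theta|$ for the distance from $\theta$ to $\ZZ$, and $|\cP|$ for the Lebesgue measure of $\cP$.
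We also put $Z=\frac12\bigl(|\beta|+\sqrt{\beta^2+4|\gamma|}\bigr)$, so that $Z^2=|\gamma|+|\beta|Z$.

\begin{lemma}\label{lem:model}
The sets $\cP$ and $\cB$ are open and disjoint, and their union omits at most countably many phases.
Moreover,
\begin{equation}\label{eq:sandwich}
 |\theta|^2>4(\gamma+|\beta|Z)\ \Rightarrow\ \theta\in\cP,\qquad
 |\theta|^2<4(\gamma-|\beta|Z)\ \Rightarrow\ \theta\in\cB.
\end{equation}
\end{lemma}

\begin{proof}
Every orbit satisfies $\sup z^2\le|\gamma|+|\beta|\sup|z|$, and hence $|z|\le Z$.
This proves \eqref{eq:sandwich}, and shows that $\Delta(\xi)\le0$ is possible only for $|\xi|\le2Z$.
The least-modulus condition is the closed condition $|z(\xi)|\le|z(\xi)+\xi|$.
By extracting pointwise convergent subsequences of orbits, we see that the complements of $\cP$ and $\cB$ are closed.

Choose $\Xi$ so large that
\[
 \Psi(\xi,\zeta)=\frac\xi2\Bigl(\sqrt{1-4(\gamma+\beta\zeta)/\xi^2}-1\Bigr)
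\]
is holomorphic and satisfies $|\Psi|\le1$ and $|\partial_\zeta\Psi|\le\frac12$ for $\operatorname{Re}\xi<-\Xi$ and $|\zeta|\le Z+1$.
For real arguments, $\Psi$ is the root of least modulus.
The map $z\mapsto\Psi(\,\cdot\,,z(\,\cdot-1))$ is a contraction on the holomorphic functions on this half-plane that are bounded by $Z+1$.
Its fixed point $z_-$ is real on the real axis.
The same contraction estimate shows that every orbit agrees with $z_-$ for $\xi<-\Xi$.
In particular, every phase has an orbit on a left half-line.
If $\theta\in\cP$, this orbit can be continued indefinitely, so $\theta\notin\cB$.

Now let $\theta\in(0,1)$.
Since $\xi\ne0$ on $\theta+\ZZ$, the root of least modulus is unique, and so is the continuation of $z_-$.
For $j\in\ZZ$, let $U_j$ be the set of $\theta\in(0,1)$ such that $\Delta(\theta+i)>0$ for all integers $i<j$.
This set is open, and $z(\theta+i)$ is real analytic on it for $i<j$.
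A phase in $(0,1)\setminus(\cP\cup\cB)$ is, for some $j$, a zero of the analytic function $\theta\mapsto\Delta(\theta+j)$ on $U_j$.
It suffices to show that this function cannot vanish on an interval.

If it did, then $\beta\ne0$, and $z(\theta+j-1)$ would be a polynomial of degree $2$ in $\theta$ on that interval.
Solving \eqref{eq:model} backwards shows that $z(\theta+j-i)$ would be a polynomial of degree $2^i$ for every $i\ge1$.
By the identity theorem, $z_-$ would be a nonconstant polynomial.
This contradicts its boundedness.
\end{proof}

To a simple turning point $\tau_i$, we attach the parameters and the phase
\begin{equation}\label{eq:param}
 \beta_i=\frac{b(\tau_i)}{2\dot s(\tau_i)},\qquad
 \gamma_i=\frac{a(\tau_i)c_2(\tau_i)}{\dot s(\tau_i)^2},\qquad
 \theta_i(h)=\frac12-\beta_i-\frac{\tau_i}{h}\pmod 1.
\end{equation}
Let $\cP_i$, $\cB_i$, and $Z_i$ correspond to $(\beta_i,\gamma_i)$.

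\begin{theorem}\label{thm:second}
Suppose that all turning points are simple.
Let $\cP_i'\subset\cP_i$ and $\cB_i'\subset\cB_i$ be compact sets.
For all sufficiently small $h$, the second-order scheme has the following properties.
\begin{enumerate}
\item If $\theta_i(h)\in\cP_i'$ for every $i$, it reaches $T$.
\item If $\theta_i(h)\in\cB_i'$ for some $i$, it does not reach $T$.
\end{enumerate}
Any breakdown occurs within $O(h)$ of a turning point.
\end{theorem}

\begin{proof}
By \eqref{eq:rough}, $B_k^2<4A_kC_k$ implies $s(t_k)=O(h)$, which proves the last assertion.

Fix a turning point $\tau$, drop its index, and put
\[
 \sigma=\dot s(\tau),\qquad \xi_k=k+\frac12-\beta-\frac\tau h,\qquad z_k=\frac{a(\tau)u_k}{\sigma h}.
\]
Then $\xi_k\equiv\theta(h)\pmod1$, and $z_k$ is uniformly bounded by \eqref{eq:u}.
By \eqref{eq:err}, $y_k=x(t_k+h/2)+O(h^2\log(1/h))$.
For $\xi_k$ in any bounded set, \eqref{eq:fine} therefore gives
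\[
 A_k=a(\tau)+o(1),\qquad B_k=\sigma h\,(\xi_k+o(1)),\qquad
 C_k=\frac{\sigma^2h^2}{a(\tau)}\bigl(\gamma+\beta z_{k-1}+o(1)\bigr).
\]
Thus, step $k$ exists exactly when a certain polynomial
\begin{equation}\label{eq:scaled}
 z^2+(\xi_k+o(1))z+\gamma+\beta z_{k-1}+o(1)
\end{equation}
has a real root, and then $z_k$ is a root of least modulus.

Suppose that (1) fails along a sequence $h\to0$.
After passing to a subsequence, the breakdown indices $k(h)$ belong to the same turning point, and $\xi_{k(h)}$ converges to some $\xi_*$.
The phase of $\xi_*$ lies in $\cP'$.
By a diagonal argument, we may also assume that $z_{k(h)-j}$ converges for every $j\ge1$.
By \eqref{eq:scaled}, the limits form an orbit on $\{\xi_*-j:j\ge1\}$ with $\Delta(\xi_*)\le0$.
This contradicts the definition of $\cP$.

Suppose that (2) fails along a sequence $h\to0$, for a fixed turning point.
Choose $k(h)$ with $\xi_{k(h)}\in[0,1)$.
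Along a subsequence, $\xi_{k(h)}$ converges, and so does $z_{k(h)+j}$ for every $j\in\ZZ$.
The limits form a complete orbit with phase in $\cB'$, which is again a contradiction.
\end{proof}

\begin{corollary}\label{cor:density}
Suppose that all turning points are simple, and consider the second-order scheme.
\begin{enumerate}
\item If $\gamma_i<-2\beta_i^2$ for every $i$, it reaches $T$ for all sufficiently small $h$.
\item If $\gamma_i>|\beta_i|Z_i+\frac1{16}$ for some $i$, it breaks down for all sufficiently small $h$.
\item If $T,\tau_1,\dots,\tau_\ell$ are linearly independent over $\mathbb Q$, the integers $N$ for which it reaches $T$ with $h=T/N$ have natural density $\prod_{i=1}^\ell|\cP_i|$.
\end{enumerate}
If $\beta_i=0$ and $0\le\gamma_i\le\frac1{16}$, then $|\cP_i|=1-4\sqrt{\gamma_i}$.
\end{corollary}

\begin{proof}
The inequality $\gamma<-2\beta^2$ implies $\gamma+|\beta|Z<0$.
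Thus, \eqref{eq:sandwich} gives $\cP_i=\RR/\ZZ$ in (1).
It also gives $\cB_i=\RR/\ZZ$ in (2), and the last assertion.
Claims (1) and (2) follow from Theorem~\ref{thm:second}.

In (3), the vectors $(\theta_i(T/N))_{i\le\ell}$ are equidistributed in $(\RR/\ZZ)^\ell$ by Weyl's theorem~\cite{KN}.
Take $\cP_i'$ and $\cB_i'$ to be finite unions of closed arcs.
The lower density is then at least $\prod_i|\cP_i'|$, and the upper density is at most $\prod_i(1-|\cB_i'|)$.
By Lemma~\ref{lem:model}, both products can be made arbitrarily close to $\prod_i|\cP_i|$.
\end{proof}

\section{Convergence rates across turning points}
\label{sec:cr}

In this section, we find the size of the error when the scheme reaches $T$.
We then show that convergence depends on the rule for choosing the root.

\subsection{The root closest to one}

We insert \eqref{eq:BC1} or \eqref{eq:fine} into $A_ku_k^2+B_ku_k+C_k=0$ and use Lemma~\ref{lem:apriori}.
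For both schemes and $k\ge2$, this gives
\begin{equation}\label{eq:outer}
 s(t_k)u_k=-h^pc_p(t_k)+O\Bigl(\frac{\eps^3}{|s(t_k)|+\eps}\Bigr).
\end{equation}

\begin{theorem}\label{thm:log}
Suppose that all turning points are simple.
If $h$ is sufficiently small and the scheme of order $p\in\{1,2\}$ reaches $T$, then
\[
 x_k-x(t_k)=h^p\sum_{i=1}^\ell\frac{c_p(\tau_i)}{\dot s(\tau_i)}\log\bigl(|t_k-\tau_i|+h^{p/2}\bigr)\,Dg(\tau_i)+O(h^p)
\]
uniformly for $t_k\le T$.
In particular, if some $c_p(\tau_i)$ is nonzero, the maximum error has exact order $h^p\log(1/h)$.
At any fixed distance from the turning points, the error is $O(h^p)$.
\end{theorem}

\begin{proof}
Put $\omega_i=c_p(\tau_i)Dg(\tau_i)/\dot s(\tau_i)$ and $\Lambda_k=h\sum_{j<k}u_jDg(t_j)$.
If $j\ge2$ and $|t_j-\tau_i|\ge\eps$ for all $i$, then \eqref{eq:outer} gives
\[
 u_jDg(t_j)=-h^p\sum_i\frac{\omega_i}{t_j-\tau_i}+O\Bigl(h^p+\sum_i\frac{\eps^3}{(t_j-\tau_i)^2}\Bigr).
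\]
These remainders contribute $O(\eps^2)$ to $\Lambda_k$.
So do the other $O(\eps/h)$ indices, because $u_j=O(\eps)$.
Since $h\le\eps$, comparison with an integral on each side of $\tau_i$ gives
\[
 \sum_{j<k,\ |t_j-\tau_i|\ge\eps}\frac{h}{t_j-\tau_i}=\log(|t_k-\tau_i|+\eps)+O(1).
\]
Consequently,
\[
 \Lambda_k=-h^p\sum_i\omega_i\log(|t_k-\tau_i|+\eps)+O(h^p),\qquad h\sum_k\norm{\Lambda_k}=O(h^p).
\]
By \eqref{eq:defect}, the sequence $\tilde x_k=x(t_k)-\Lambda_k$ has the defect
\[
 O\bigl(h^p+\norm{\Lambda_{k-1}}+\norm{\Lambda_k}+\norm{\Lambda_{k+1}}\bigr),
\]
where $\Lambda_{-1}=0$.
Lemma~\ref{lem:stab} yields $x_k=\tilde x_k+O(h^p)$, as claimed.
\end{proof}

At a multiple turning point, the first-order scheme loses a power of $h$.

\begin{theorem}\label{thm:mult}
Suppose that $c_1<0$ at all turning points and that their largest multiplicity is $m\ge2$.
Then the maximum error of the first-order scheme has exact order $h^{\frac12+\frac1{2m}}$.
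\end{theorem}

\begin{proof}
The scheme reaches $T$ by Theorem~\ref{thm:first}.
By \eqref{eq:err}, $e_k=x_k-x(t_k)$ is $O(\eps^{1+1/m})$, which is the upper bound.
Together with \eqref{eq:defect}, this gives
\[
 e_{k+1}-e_k=-hu_kDg(t_k)+O(h\eps^{1+1/m}).
\]
Let $\tau$ have multiplicity $m$, and consider the indices with $M\eps^{1/m}\le\tau-t_k\le2M\eps^{1/m}$.
For a sufficiently large fixed $M$, \eqref{eq:outer} shows that these $u_k$ have a common sign and satisfy $|u_k|\ge\eps/K$.
Also, $Dg(t_k)=Dg(\tau)+o(1)$ and $Dg(\tau)\ne0$.
Summing over these indices shows that $e_k$ changes by at least a constant times $\eps^{1+1/m}$, which is the lower bound.
\end{proof}

\subsection{The root closest to the previous one}

Another natural rule is to start with the root closest to $1$ and then take the root closest to $\eta_{k-1}$.
We treat the case $s(0)>0$; the other case follows by exchanging $\min$ and $\max$.
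Consider
\begin{equation}\label{eq:ghost}
 \dot{\hat x}=v(\hat x)+\frac{\min\{s(\hat x),0\}}{a(\hat x)}Dg(\hat x),\qquad\hat x(0)=x_0.
\end{equation}

\begin{theorem}\label{thm:ghost}
Suppose that $\hat x$ exists on $[0,T]$, that $a(\hat x(t))>0$, and that $c_1(\hat x(t))<0$ whenever $s(\hat x(t))=0$.
For all sufficiently small $h$, the first-order scheme with the rule above reaches $T$, and $x_k=\hat x(t_k)+O(\sqrt h)$.
\end{theorem}

\begin{proof}
On a small compact neighborhood of the curve $\hat x$, \eqref{eq:BC1} gives $d_k:=B_k^2-4A_kC_k\ge h/K$, and hence $B_k^2=O(d_k)$.
Between consecutive steps in this neighborhood, $A_k$ and $B_k$ change by $O(h)$, and $C_k$ changes by $O(h^2)$.
Thus, $d_k$ changes by $O(h\sqrt{d_k})$, and each of the two ordered roots changes by $O(h)$.
The roots are at least a constant times $\sqrt h$ apart.
Since $u_0$ is the larger root, the rule selects the larger root at every step.
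Therefore,
\[
 u_k=\frac{-B_k+\sqrt{d_k}}{2A_k}=-\frac{\min\{s(x_k),0\}}{a(x_k)}+O(\sqrt h).
\]
The scheme is thus Euler's method for the Lipschitz equation \eqref{eq:ghost}, perturbed by $O(h^{3/2})$ per step.
Gronwall's inequality gives the error bound, which also keeps the iterates in the neighborhood.
\end{proof}

Equation \eqref{eq:ghost} satisfies $\frac{\rd}{\rd t}E(\hat x)=-\max\{s(\hat x),0\}$.
If the first turning point is simple and has $c_1<0$, the theorem applies for some time beyond it.
During that time, $E$ increases along the true solution but stays constant along the limit of the numerical solutions.

\section{Examples}
\label{sec:examples}

In this section, we evaluate the criteria above for the double-well potential.

\subsection{A finite difference Allen--Cahn equation}

On the periodic grid $(\ZZ/5\ZZ)^2$, let $D=I$ and $E(x)=\frac14\sum_\nu(x_\nu^2-1)^2$.
Let $(Qx)_\nu=\kappa\sum_{\nu'\sim\nu}(x_\nu-x_{\nu'})$, where $\nu'$ runs over the four neighbors of $\nu$.
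Put $S=\{(i,j):i+2j\equiv0\pmod5\}$.
No two points of $S$ are neighbors, and every other point has exactly one neighbor in $S$.

Let $x^*$ equal $\alpha\in\{0,1\}$ on $S$ and $\rho$ elsewhere, and suppose that
\[
 \omega:=\kappa(\rho-\alpha)=\rho-\rho^3\ne0.
\]
At $x^*$, we have $g=-\omega\mathbf 1_{S^c}$ and $v=4\omega\mathbf 1_S$, so $s=b=0$.
Put $\chi=3\alpha^2-1$.
Then $v'v=-(Q+H)v=4\kappa\omega\mathbf 1_{S^c}-4(4\kappa+\chi)\omega\mathbf 1_S$, and hence
\begin{gather*}
 a=20\omega^2,\qquad\dot s=80(\kappa-\chi)\omega^2,\\
 c_1=40\chi\omega^2,\qquad c_2=-40\chi(4\kappa+\chi)\omega^2+80\alpha\omega^3.
\end{gather*}
Consider a short trajectory that passes through $x^*$ at a time $\tau\in(0,T)$, with $\tau/T$ irrational.

For $\alpha=1$, $\rho=-\frac12$, and $\kappa=\frac14$, we have $\dot s\ne0$ and $c_1>0>c_2$.
The first-order scheme meets the barrier of Theorem~\ref{thm:barrier}, whereas the second-order scheme passes for all small $h$.

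For $\alpha=0$, $0<\kappa<1$, and $\rho=\sqrt{1-\kappa}$, we have $c_1<0$, so the first-order scheme passes.
For the second-order scheme,
\[
 \beta=0,\qquad\gamma=\frac{4\kappa-1}{8(1+\kappa)^2}.
\]
It passes for all small $h$ if $\kappa<\frac14$, and breaks down for all small $h$ if $\kappa>3-\sqrt6$.
In between, it breaks down for a set of step numbers $N$ of density $\sqrt{8\kappa-2}/(1+\kappa)$.
For example, this density is $8/11$ when $\kappa=3/8$.

\subsection{The Allen--Cahn and Cahn--Hilliard equations}
\label{ex:pde}

On $(\RR/2\pi\ZZ)^d$ with $d\le3$ and the $L^2$ inner product, let
\begin{equation}\label{eq:pde}
 Q=-\kappa\nabla^2,\qquad E(\phi)=\frac14\int(\phi^2-1)^2,\qquad D=I\ \text{ or }\ D=-\nabla^2,
\end{equation}
where $\nabla^2$ is the spatial Laplacian and $\kappa>0$.
These choices of $D$ give the Allen--Cahn and Cahn--Hilliard equations, respectively.
We discretize only time, and use the extension proved in Appendix~\ref{app}.
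With $X$ the first spatial coordinate, take
\[
 \phi_0=\delta(\cos X+2\cos lX),\qquad\delta>0,\quad l\in\{2,3,\dots\}.
\]

\begin{proposition}\label{prop:pde}
Let $0<\kappa<1$ and $T>0$.
Take $l$ sufficiently large, and then $\delta$ sufficiently small.
For either equation, the second-order scheme breaks down before $T$ for every sufficiently small $h$.
The same holds for all initial values in a $C^\infty$ neighborhood of $\phi_0$.
\end{proposition}

\begin{proof}
Let $D_l=1$ for the Allen--Cahn equation and $D_l=l^2$ for the Cahn--Hilliard equation.
Put $\mu=1-\kappa$ and $\nu=D_l(\kappa l^2-1)$.
The function $\psi=\phi/\delta$ solves $\dot\psi=-D(Q\psi-\psi+\delta^2\psi^3)$.
As $\delta\to0$, it converges to $e^{\mu t}\cos X+2e^{-\nu t}\cos lX$, uniformly on $[0,T]$ in every Sobolev norm.

Put $P_1=e^{2\mu t}$ and $P_2=4e^{-2\nu t}$.
After division by $\delta^2\norm{\cos X}_{L^2}^2$, we have the uniform limits
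\begin{gather*}
 s\to\mu P_1-\nu P_2,\qquad\dot s\to2(\mu^2P_1+\nu^2P_2),\qquad a\to P_1+D_lP_2,\\
 b\to\mu P_1-\nu D_lP_2,\qquad c_2\to\tfrac12(\nu^3P_2-\mu^3P_1).
\end{gather*}
The limit of $s$ has a single simple zero, at $\log(4\nu/\mu)/(2\mu+2\nu)$.
This lies in $(0,T)$ for large $l$.
Thus, (A2) and (A3) hold for small $\delta$, with exactly one turning point.
Using $\mu P_1=\nu P_2$ at the limiting zero, we obtain, as $\delta\to0$,
\begin{equation}\label{eq:limit}
 \beta\to\frac{1-D_l}{4(\mu+\nu)},\qquad
 \gamma\to\frac{\nu-\mu}{8(\mu+\nu)}\Bigl(\frac1\mu+\frac{D_l}{\nu}\Bigr).
\end{equation}
As $l\to\infty$, these values tend to $0$ and $1/(8\mu)>\frac1{16}$, respectively.
Corollary~\ref{cor:density}(2) therefore applies.
The simple zero and the strict inequalities persist under small smooth perturbations of $\phi_0$.
\end{proof}

The other two cases also occur.
For the Allen--Cahn equation with $l=2$ and $\kappa=\frac13,\frac37,\frac12$, the limiting turning point lies in $(0,1)$.
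By \eqref{eq:limit}, $\beta\to0$ and $\gamma\to-\frac3{16},\frac7{160},\frac18$, respectively.
Let $T\ge1$ and let $\delta$ be small.
In the first case, the scheme passes for all small $h$, and in the third it breaks down for all small $h$.
In the second case, \eqref{eq:sandwich} shows that the proportion $|\cP|$ of passing phases tends to $1-\sqrt{7/10}\approx0.16$ as $\delta\to0$.

\section{Conclusion}
\label{sec:conclusion}

We obtained criteria for the first- and second-order Lagrange multiplier schemes to pass a turning point, and found the size of the error when they do.
The criteria involve only derivatives of the energy at the turning point and, for the second-order scheme, its position relative to the grid.

Some cases are not decided here.
For the first-order scheme, these are the turning points with $c_1=0$.
For the second-order scheme, they are the multiple turning points and the step sizes whose phases approach the countable set omitted in Lemma~\ref{lem:model}.
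It would also be useful to know when variable step sizes can carry the second-order scheme past a turning point that blocks every fine uniform grid.

\appendix

\section{An extension to partial differential equations}
\label{app}

In this section, we consider \eqref{eq:pde}, and write $\norm\cdot_J$ for the norm of the Sobolev space $H^J$.

\begin{theorem}
Let $x(t)$ be a smooth solution of the Allen--Cahn or Cahn--Hilliard equation satisfying {\rm(A2)} and {\rm(A3)}.
For $p=2$, assume that $x_1=x(h)+O(h^2)$ in every $H^J$.
Then Theorems~\ref{thm:first}, \ref{thm:second}, \ref{thm:log}, and~\ref{thm:mult} and Corollary~\ref{cor:density} hold, with errors measured in any fixed $H^J$.
\end{theorem}

\begin{proof}
First, we prove Lemma~\ref{lem:stab} in $H^J$ for each $J\ge2$.
Put $e_k=x_k-\tilde x_k$, $\bar e=(e_k+e_{k+1})/2$, $M_k=\max_{j\le k}\norm{e_j}_J$, and $\psi=(1+u_k)(g(y_k)-g(\tilde y_k))$.
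Since $H^J$ is an algebra, $\norm\psi_J\le KM_k$.
Testing the error equation with $\bar e$ gives
\[
 \frac{\norm{e_{k+1}}_J^2-\norm{e_k}_J^2}{2h}+\ip{DQ\bar e}{\bar e}_J=-\ip{\psi}{D\bar e}_J-\ip{\delta_k}{\bar e}_J.
\]
For $D=I$, the first term on the right is at most $KM_kM_{k+1}$.
For $D=-\nabla^2$, it is at most $\kappa\norm{D\bar e}_J^2+\norm\psi_J^2/(4\kappa)$, and $\kappa\norm{D\bar e}_J^2=\ip{DQ\bar e}{\bar e}_J$.
In both cases,
\[
 M_{k+1}^2\le M_k^2+KhM_kM_{k+1}+2h\norm{\delta_k}_JM_{k+1}.
\]
Hence, $M_{k+1}\le(1+Kh)M_k+2h\norm{\delta_k}_J$, with no loss of derivatives.

Next, (A1) holds in $L^2$ because $3\phi^2-1\ge-1$.
The operator $R$ is a contraction on every $H^J$, and $R-I=-\frac h2DQR$ has norm $O(h)$ from $H^{J+4}$ to $H^J$.
The expressions in Lemma~\ref{lem:quad} and \eqref{eq:r} involve only products and finitely many applications of $D$, $Q$, and $R$.
Their estimates therefore hold with a loss of a fixed number of derivatives.

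Now run the induction in Lemma~\ref{lem:apriori} in $H^J$, for any sufficiently large $J$.
The estimates that lose derivatives enter this induction only through the scalar bound $u_j=O(\eps)$.
The defect \eqref{eq:defect} depends only on these scalars and the smooth exact solution, so it is $O(\eps)$ in $H^J$.
The stability estimate closes the induction in the same norm.
Since $J$ is arbitrarily large, Lemma~\ref{lem:apriori} holds in every Sobolev norm.

The proofs of Theorems~\ref{thm:first} and~\ref{thm:second} and Corollary~\ref{cor:density} use only these estimates and scalar arguments.
In Theorem~\ref{thm:log}, the sequence $\Lambda_k$ is built from the scalars $u_j$ and the exact solution, so its bounds hold in every norm.
In Theorem~\ref{thm:mult}, the formula for $e_{k+1}-e_k$ holds in $H^J$ by the upper error bound in $H^{J+4}$.
Thus, these two proofs apply as well.
\end{proof}

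\end{document}
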